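\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{Optimal Transport Between Well-Conditioned\\ Log-Concave Distributions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin MCMC follows the gradient flow of KL-divergence from a distribution $\p_0$ to a target $\p^*$ in polynomial time. We show that the Wasserstein geodesic from $\p_0$ to $\p^*$ can also be followed in polynomial time. Suppose that both potentials are $m$ strongly convex and $L$ smooth, and that their Hessians are $K$ Lipschitz in Frobenius norm. We give a randomized algorithm that evaluates the optimal transport map, to accuracy $\epsilon$ per coordinate, from $(2/\epsilon)^C$ gradients and Hessians of the potentials. The exponent $C$ depends only on $L/m$ and $K/m^{3/2}$, and the count does not depend on the dimension $d$. When these two ratios are bounded, the optimal map and the distance $W_2(\p_0,\p^*)$ can therefore be computed to additive error $\epsilon$ in time polynomial in $d$ and $1/\epsilon$, from gradients alone.
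\end{abstract}

\section{Introduction}

Consider two densities on $\R^d$,
\[
\p_0\propto e^{-V},\qquad \p^*\propto e^{-U},
\]
where $U$ and $V$ are smooth and strongly convex and we can evaluate their gradients. Cheng and Bartlett \cite{CB} proved that Langevin MCMC, started from a Gaussian, approaches $\p^*$ in KL-divergence in polynomially many steps. Their proof involves two curves in the space of distributions. One is the gradient flow of KL-divergence, which the algorithm follows. The other is the geodesic to $\p^*$, along which KL-divergence is convex. The geodesic appears only in the analysis, although its length $W_2(\p_0,\p^*)$ also sets their stepsize in the weakly convex case.

They observe that the gradient flow defines a deterministic transformation of $\p_0$ into $\p^*$, that is, a normalizing flow. The geodesic defines another one: the optimal transport map $T$, which moves points as little as possible. The two are different in general \cite{Tan,LS}. We ask whether $T(x)$ can be computed in time polynomial in the dimension and the inverse accuracy. We prove that it can, for well-conditioned potentials with Lipschitz Hessians.

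The map $T$ is the gradient of a solution of the Monge--Amp\`ere equation, which is fully nonlinear. It has a representation as an expectation along a diffusion, but the covariance of that diffusion is $(\nabla T)^{-1}$. A fixed point iteration needs about $\log(1/\epsilon)$ rounds, and each round is only available as a procedure that calls the previous ones. To stay polynomial, a round can afford only a \emph{bounded} number of calls to its predecessor. This rules out both numerical differentiation, which takes $d$ calls, and a direct simulation of the diffusion, which takes one call per time step.

We avoid differentiation by making $\nabla T$ a separate unknown. Along the diffusion, its drift can be written in terms of its own quadratic variation, so the system of equations closes. We then split the system into dyadic time scales. The main estimate is that scale $\tau$ is only $O(\sqrt\tau)$ sensitive to errors in the unknowns, with a constant independent of $d$. Fine scales, which need many calls, can therefore be computed from old and cheap iterates.

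\section{Related Work}

The complexity of Langevin MCMC has been sharpened many times since \cite{CB}; see for example \cite{DMM,PW}. Much less is known about computing transport maps in high dimension. Grid methods \cite{BFO} have cost exponential in $d$. So does estimation from samples over classes of maps with a fixed number of derivatives \cite{HR}. For very smooth densities, Vacher et al.\ \cite{VMRBV} obtain a dimension-free power of $1/\epsilon$, with constants that may be exponential in $d$. For general distributions, computing the optimal cost to high accuracy is \#P-hard \cite{TSK}.

The closest work in aim is that of Beigi, Etesami, Mahmoody and Najafi \cite{BEMN}, who ask for transport maps of small or optimal cost that run in time polynomial in $d$. For product sources they attain the cost of the Knothe--Rosenblatt map, which is in general not optimal. Several flows and iterations on spaces of functions are known to approach the optimal map \cite{Ber,DKPS,DL,DLV}. They include the parabolic Monge--Amp\`ere equation, which we use. Those results do not give a polynomial bound on the cost of evaluating an iterate at a point.

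Our proof draws on the following ideas. The diffusion attached to a transport map was studied by Kolesnikov \cite{Kol} and is known in sampling as the mirror Langevin diffusion \cite{ZPFP,CKP}. The graph of an optimal map is a maximal submanifold \cite{KMW}, and our equation for $\nabla T$ is a form of the harmonicity of its Gauss map \cite{RV,MTW}. Darling \cite{Dar} studied such equations as backward SDEs. Lemma \ref{l:third} is a parabolic analogue of the dimension-free third-order estimate of Klartag and Kolesnikov \cite{KK}; we prove it by coupling. Solving a forward--backward SDE on consecutive short intervals is standard \cite{Del}.

On the numerical side, we use multilevel Monte Carlo \cite{Gil}. Pairing fine resolutions with old iterates is the idea behind multilevel Picard methods for semilinear equations \cite{HJKNW,HJKN}. In Lemma \ref{l:dyadic}, the separate treatment of martingale differences and conditional means is as in stochastic sewing \cite{Le}.

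\section{Our Contribution}

Our main result is Theorem \ref{t:main}. To our knowledge it is the first bound that is polynomial in both $d$ and $1/\epsilon$ for the optimal transport map, or for $W_2$, over a class of log-concave distributions defined only by bounds on derivatives. No product, sparse or low-rank structure is assumed. Table \ref{tab} compares it with earlier approaches, whose hypotheses differ from ours and from each other.

\begin{table}[h]
\caption{Cost of computing a transport map to accuracy $\epsilon$}\label{tab}
\begin{center}
\begin{tabular}{llll}
\toprule
 & access & map & cost\\
\midrule
\cite{BFO} & densities & optimal & exponential in $d$\\
\cite{HR} & samples & optimal & $\epsilon^{-\Theta(d)}$ samples\\
\cite{BEMN} & conditional samples & Knothe--Rosenblatt cost & $\mathrm{poly}(d/\epsilon)$\\
this paper & gradients & optimal & $\mathrm{poly}(d/\epsilon)$\\
\bottomrule
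\end{tabular}
\end{center}
\end{table}

The result has two limitations. The degree of the polynomial depends on the conditioning of the potentials, and it is large. Also, we assume Lipschitz Hessians, which \cite{CB} does not need for sampling. We do not know whether either limitation is necessary.

\section{Definitions}\label{s:def}

We write $|\cdot|$ for the Euclidean norm of a vector and the \textbf{Frobenius norm} of a matrix, and $\lin{\cdot,\cdot}$ for the corresponding inner products. The operator norm is $\|\cdot\|_\op$. For a random variable, $\|Z\|_2=(\E|Z|^2)^{1/2}$.

We assume that for all $x,y$,
\begin{equation}\label{e:assume}
mI\preceq\nabla^2U(x)\preceq LI,\qquad |\nabla^2U(x)-\nabla^2U(y)|\le K|x-y|,
\end{equation}
and that the same holds for $V$. We also assume $|\nabla U(0)|,|\nabla V(0)|\le\sqrt{md}$. This can be arranged by running gradient descent and translating each distribution, which changes $T$ only by the same translations.

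The second condition in \eqref{e:assume} is used in the analysis of Hamiltonian Monte Carlo \cite{CG}. For example, if $U(x)=\frac m2|x|^2+\sum_i\ell_i((Wx)_i)$ for a matrix $W$, it holds with $K=\|W\|_\op^3\sup_i\|\ell_i'''\|_\infty$. Let
\[
a=\max\{2,\ L/m,\ K/m^{3/2}\}.
\]
\textbf{Except in Section \ref{s:statement}, we rescale space so that $m=1$.} We write $u\lesssim v$ if $u\le a^cv$ for a universal constant $c$, and we set
\[
R(x)=\sqrt d+|x|.
\]

We work in real arithmetic. A \textbf{step} is one of the following:
\begin{itemize}
\item an evaluation of the gradient or Hessian of $U$ or $V$;
\item a sum, product or singular value decomposition of vectors or matrices of order at most $2d$;
\item drawing a Gaussian vector, or reading one value of a Brownian path. Paths are generated on demand by Brownian bridges.
\end{itemize}

For a matrix $Q$, let $[Q]_r$ be the result of truncating its singular values at $r$. This is the Frobenius projection onto the convex set $\{\|\cdot\|_\op\le r\}$. It is therefore $1$-Lipschitz, and
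\begin{equation}\label{e:proj}
|[Q]_r-Q'|^2\le\lin{[Q]_r-Q',\,Q-Q'}\qquad\text{if }\|Q'\|_\op\le r .
\end{equation}
For random matrices $D,Q$, testing against a fixed matrix and using Cauchy--Schwarz gives
\begin{equation}\label{e:cs}
|\E[DQ]|\le\|\E DD^\top\|_\op^{1/2}\|Q\|_2,\qquad
|\E[QD]|\le\|\E D^\top D\|_\op^{1/2}\|Q\|_2 .
\end{equation}
The same inequalities hold for conditional expectations.

\subsection{Background on the optimal transport map}

By Brenier's theorem \cite{Bre}, the optimal map from $\p_0$ to $\p^*$ is $T=\nabla\phi_\infty$ for a convex function $\phi_\infty$. Caffarelli's theorem \cite{Caf,CP} states that $T$ is $\sqrt{L/m}$ Lipschitz if $\nabla^2V\preceq LI$ and $\nabla^2U\succeq mI$. Applied to $T$ and to its inverse, it gives $a^{-1}I\preceq\nabla^2\phi_\infty\preceq aI$. By a change of variables, almost everywhere
\begin{equation}\label{e:MA}
\log\det\nabla^2\phi_\infty-U(\nabla\phi_\infty)+V=c_\infty
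\end{equation}
for a constant $c_\infty$.

The identity $\E_{\p_0}\lin{\nabla V(x),x}=d$ gives $\E_{\p_0}|x|^2\le3d$, and likewise for $\p^*$. Hence $|T(0)|\le\E_{\p_0}[|T(x)|+a|x|]\lesssim\sqrt d$.

\section{Preliminary Lemmas}

The lemmas of this section are proved in Section \ref{s:supp}.

\subsection{The Monge--Amp\`ere flow}

Consider the equation
\begin{equation}\label{e:flow}
\partial_t\psi_t=\log\det\nabla^2\psi_t-U(\nabla\psi_t)+V,\qquad t>0 .
\end{equation}
We call a solution \textbf{regular} if $a^{-1}I\preceq\nabla^2\psi_t\preceq aI$, and if $\nabla\psi$ and $\nabla^2\psi$ are continuous for $t\ge0$ and of class $C^{1,2}$ in $(t,x)$ for $t>0$.

\begin{lemma}\label{l:exist}
There is a regular solution $\phi$ with $\phi_0(x)=|x|^2/2$. The function $\phi_\infty+c_\infty t$ is also a regular solution.
\end{lemma}

Fix a regular solution $\psi$, a horizon $\theta$ and a point $x$. Let $B$ be a Brownian motion in $\R^d$. A \textbf{characteristic} is a solution on $[0,\theta]$ of
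\begin{equation}\label{e:char}
\begin{gathered}
X_0=x,\qquad dX_t=-\nabla U(Y_t)\,dt+\sqrt2\,\sigma_t\,dB_t,\qquad \sigma_t\sigma_t^\top=A_t,\\
Y_t=\nabla\psi_{\theta-t}(X_t),\qquad H_t=\nabla^2\psi_{\theta-t}(X_t),\qquad A_t=H_t^{-1}.
\end{gathered}
\end{equation}
Unless stated otherwise, $\sigma_t=A_t^{1/2}$. The coefficients are locally Lipschitz for $t<\theta$ and have linear growth. So there is a strong solution, which is continuous up to time $\theta$ and has moments of all orders.

\begin{lemma}\label{l:ito}
Let $Z_i$ be the symmetric matrix $\sqrt2\,\nabla^3\psi_{\theta-t}(X_t)[\sigma_te_i]$. Then
\begin{align}
dY&=-\nabla V(X)\,dt+\sqrt2\,H\sigma\,dB,\label{e:dY}\\
dH&=\sum_iZ_i\,dB^i+\Big(\frac12\sum_iZ_iAZ_i+H\nabla^2U(Y)H-\nabla^2V(X)\Big)dt.\label{e:dH}
\end{align}
If $\sup_t|\nabla\psi_t(0)|\lesssim\sqrt d$, then $\E|X_t|^2+\E|Y_t|^2\lesssim(1+t)R(x)^2$.
\end{lemma}

\begin{lemma}\label{l:third}
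For all $\theta\ge0$ and all $x,x'$, we have $|\nabla^2\phi_\theta(x)-\nabla^2\phi_\theta(x')|\lesssim|x-x'|$.
\end{lemma}

\begin{lemma}\label{l:conv}
For all $\theta\ge0$ and all $x$, we have $|\nabla\phi_\theta(x)-T(x)|\lesssim e^{-\theta/2}R(x)$.
\end{lemma}

It is therefore enough to evaluate $\nabla\phi_\theta(x)$ for $\theta$ of order $\log(1/\epsilon)$. We do this in three stages.
\begin{enumerate}
\item Lemma \ref{l:system} describes the flow over a time $h$ by a closed system for the gradient and the Hessian.
\item Lemma \ref{l:dyadic} splits this system into scales and bounds the sensitivity of each.
\item Lemmas \ref{l:error} and \ref{l:price} show that, for a suitable constant $h$, advancing the flow by $h$ multiplies the cost of an evaluation by a constant.
\end{enumerate}

\subsection{A closed system on a short interval}

Fix $h\le1$. We store a Hessian together with its inverse, and define for $n\ge0$
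\[
J(H)=\begin{pmatrix}0&H\\H^{-1}&0\end{pmatrix},\qquad
G_n(x)=\big(\nabla\phi_{nh}(x),\ J(\nabla^2\phi_{nh}(x))\big).
\]
The function $G_0$ is explicit. For an arbitrary pair $P=(y,J)\in\R^d\times\R^{2d\times2d}$, let
\begin{gather*}
b(P)=-\nabla U(y),\qquad
f(x,P)=\big(\nabla V(x),\ \mathsf C-[J]_a\,\mathsf C\,[J]_a\big),\\
\text{where}\quad \mathsf C=\begin{pmatrix}0&\nabla^2V(x)\\\nabla^2U(y)&0\end{pmatrix}.
\end{gather*}
Let $\Sigma(P)=(2\tilde A)^{1/2}$, where $\tilde A$ is the Frobenius projection of the lower left block of $J$ onto the symmetric matrices between $a^{-1}I$ and $aI$. By \eqref{e:assume}, \textbf{the maps $b$, $\Sigma$ and $f$ have Lipschitz constants $\lesssim1$}.

Fix $n\ge1$ and $x$. Run the characteristic of $\phi$ with horizon $nh$, and restrict it to $[0,h]$. Let $\E_t$ denote conditional expectation given $B$ on $[0,t]$. Put $J^*_t=J(H_t)$ and $P_t^*=(Y_t,J_t^*)$, so that $P_0^*=G_n(x)$. For a matrix martingale with $dN=\sum_i\zeta_i\,dB^i$, we write $d\lin N=\sum_i\zeta_i^2\,dt$.

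\begin{lemma}\label{l:system}
We have $P^*=M^*-S^*$, where
\begin{equation}\label{e:system}
\begin{aligned}
X_t&=x+\int_0^tb(P_r^*)\,dr+\int_0^t\Sigma(P_r^*)\,dB_r,\\
S_t^*&=\int_0^tf(X_r,P_r^*)\,dr+\frac12\Big(0,\ \int_0^td\lin{N^*}_r\,J_r^*\Big),\\
M_t^*&=\E_t\big[G_{n-1}(X_h)+S_h^*\big],
\end{aligned}
\end{equation}
and $N^*$ is the matrix component of $M^*$. There is a constant $\Lambda$, with $a\le\Lambda\lesssim1$, such that for $s<t$ and $D\in\{N_t^*-N_s^*,\ J_t^*-J_s^*\}$,
\begin{equation}\label{e:row}
\|D\|_\op\le\Lambda,\qquad
\|\E_sDD^\top\|_\op\le\Lambda(t-s),\qquad \|\E_sD^\top D\|_\op\le\Lambda(t-s).
\end{equation}
Moreover $G_{n-1}$ has Lipschitz constant $\lesssim1$, and
\begin{equation}\label{e:size}
\|X_t\|_2+\|M_t^*\|_2+\frac{\|X_t-X_s\|_2}{\sqrt{t-s}}+\frac{\|S_t^*-S_s^*\|_2}{t-s}\lesssim R(x).
\end{equation}
\end{lemma}

In \eqref{e:dH} the matrix $A$ stands between the two factors of the quadratic variation. In \eqref{e:system} the matrix $J^*$ stands outside them. This is the reason for storing $H^{-1}$: it lets us apply \eqref{e:cs} with no loss in the dimension.

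\subsection{Dyadic decomposition}

For a process $Q$ on $[0,h]$, define
\[
\|Q\|_\cV=\|Q_0\|_2+\sup_{t_0<\dots<t_r}\Big(\sum_i\|Q_{t_{i+1}}-Q_{t_i}\|_2^2\Big)^{1/2}.
\]
This norm dominates $\sup_t\|Q_t\|_2$, and it is lower semicontinuous under $L^2$ convergence at each time. It is at most $2\|Q_h\|_2$ if $Q$ is a martingale, and at most $\int_0^h\|q_r\|_2\,dr$ if $Q_t=\int_0^tq_r\,dr$.

A \textbf{state} is a pair $w=(M,S)$ of adapted processes with values in $\R^d\times\R^{2d\times2d}$. Its norm is $\|w\|=\|M\|_\cV+\|S\|_\cV$. We write $P=M-S$, and we let $N$ and $J$ be the matrix components of $M$ and $P$. The true state is $w^*=(M^*,S^*)$. By \eqref{e:size}, $\|w^*\|\lesssim R(x)$.

Let $\tau_j=2^{-j}h$, let $\lfloor t\rfloor_j$ be $t$ rounded down to a multiple of $\tau_j$, and abbreviate $[\,\cdot\,]=[\,\cdot\,]_\Lambda$. For a state $w$ and $s<t$, put
\[
\beta_{s,t}=\Big[\E_s\big([N_t-N_s]^2\big)\Big]_{\Lambda(t-s)} .
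\]
Define $\cP_0w(t)=P_0$ and $\cQ_0w(t)=\beta_{0,h}[J_0]$. For $j\ge1$, define
\begin{align}
\cP_jw(t)&=P_{\lfloor t\rfloor_j}-P_{\lfloor t\rfloor_{j-1}},\notag\\
\cQ_jw(t)&=\sum_s\Big(\mathbf 1_{t\ge u}\,\beta\,\big([J_s]+[J_u-J_s]\big)-\mathbf 1_{t\ge s}\,(\E_s\beta)\,[J_s]\Big).\label{e:Q}
\end{align}
Here $s$ ranges over the multiples of $\tau_{j-1}$ in $[0,h)$, and in each term $u=s+\tau_j$ and $\beta=\beta_{u,u+\tau_j}$. All these processes are adapted, and they vanish when $w=0$.

\begin{lemma}\label{l:dyadic}
We have $\sum_{j\ge0}\cP_jw^*=P^*$ in $L^2(dt\times d\mathbb P)$, and for each $t$ we have $\sum_{j\ge0}\cQ_jw^*(t)=\int_0^td\lin{N^*}J^*$ in $L^2$. For every state $w$ and every $j\ge0$,
\begin{align}
\Big(\int_0^h\|\cP_jw(t)-\cP_jw^*(t)\|_2^2\,dt\Big)^{1/2}&\le\sqrt{\tau_j}\,\|w-w^*\|,\label{e:Pbound}\\
\|\cQ_jw-\cQ_jw^*\|_\cV&\lesssim\sqrt{\tau_j}\,\|w-w^*\|.\label{e:Qbound}
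\end{align}
\end{lemma}

The state $w$ need not satisfy \eqref{e:row}, and its matrix component need not be the derivative of anything. Only the true solution has to be regular.

\subsection{The cost of nested expectations}

Let $Z$ be a function of $x$, of $B$, and possibly of an independent random seed. An \textbf{estimator} of $Z$ is a procedure that receives $x$, can read $B$ and the seed, and may use private randomness. An estimator of the value of an adapted process at time $t$ may read $B$ only on $[0,t]$.

We say that $Z$ has \textbf{price} at most $\pi\ge1$ if, for every $\delta\in(0,1]$, there is an estimator $\hat Z$ that takes at most $\pi\delta^{-3}$ steps and satisfies $\|\hat Z-Z\|_2\le\delta R(x)$ for all $x$.

\begin{lemma}\label{l:mc}
\leavevmode
\begin{enumerate}
\item Let $Z$ be computed in $\ell$ steps from variables $Z_i$ of prices at most $\pi_i$. Suppose that substituting estimators for the $Z_i$ changes $Z$ by at most $\lambda\sum_i\|\hat Z_i-Z_i\|_2$ in $L^2$, where $\lambda\ge1$. If $q_i>0$ and $\sum_iq_i\le1$, then $Z$ has price at most $\ell+\sum_i(\lambda/q_i)^3\pi_i$.
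\item If $Z$ has price at most $\pi$ and $\|Z\|_2\lesssim R(x)$, then $\E_tZ$ has price $\lesssim\pi$. Here $\E_t$ also averages over the seed.
\end{enumerate}
\end{lemma}

\section{Polynomial-Time Result}

\subsection{Theorem statement and discussion}\label{s:statement}

\begin{theorem}\label{t:main}
There is a universal constant $c$ with the following property. Let $U,V$ and $a$ be as in Section \ref{s:def}, and let $T$ be the optimal transport map from $\p_0$ to $\p^*$. There is a randomized algorithm that, given $x\in\R^d$ and $\epsilon\in(0,1]$, returns $\hat T(x)$ with
\[
\E|\hat T(x)-T(x)|^2\le\epsilon^2\Big(\frac dm+|x|^2\Big)
\]
in at most $(2/\epsilon)^{a^c}$ steps. Each evaluation of a Hessian can be replaced by $d+1$ evaluations of a gradient.
\end{theorem}

The number of steps does not depend on $d$. Since it is polynomial in $1/\epsilon$, we can take $\epsilon$ to be a negative power of $d$. This gives absolute guarantees, including one in KL-divergence.

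\begin{corollary}\label{c:main}
For $\epsilon\in(0,1]$, each of the following can be done in $(2d/\epsilon)^{a^{O(1)}}$ steps, using only gradients of $U$ and $V$.
\begin{enumerate}
\item Given $x\sim\p_0$, produce $y$ such that $m\,\E|y-T(x)|^2\le\epsilon$ and $\mathrm{KL}(\mathrm{law}(y)\,\|\,\p^*)\le\epsilon$.
\item Produce a number $\hat W$ such that $m\,\E\big(\hat W-W_2(\p_0,\p^*)\big)^2\le\epsilon$.
\end{enumerate}
\end{corollary}

\begin{remark}
In item 1, the law of $(1-t)x+ty$ is within $\sqrt{\epsilon/m}$ in $W_2$ of the point at time $t$ on the geodesic from $\p_0$ to $\p^*$, for every $t\in[0,1]$. The randomness of the algorithm can also be drawn once and reused for all $x$. By Fubini's theorem and Markov's inequality, the resulting deterministic map is within $2\sqrt{\epsilon/m}$ of $T$ in $L^2(\p_0)$ with probability at least $3/4$.
\end{remark}

\subsection{Proof of Theorem \ref{t:main}}

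Let $p\ge3$ be a constant, to be chosen in Lemma \ref{l:price}. For $\Pi\ge1$, we say that $G_n$ is \textbf{$\Pi$-computable} if for every $\delta\in(0,1]$ there is a randomized procedure $\hat G_n^\delta$ that takes at most $\Pi\delta^{-p}$ steps and satisfies
\[
\|\hat G_n^\delta(x)-G_n(x)\|_2\le\delta R(x)\qquad\text{for all }x .
\]

Suppose that $G_{n-1}$ is $\Pi$-computable. Let $\eta_k=2^{-k/4}$. We define states $w^k=(M^k,S^k)$, depending on $x$, by $w^k=0$ for $k\le0$ and, for $k\ge0$,
\begin{equation}\label{e:iter}
\begin{aligned}
\bar P&=\sum_{j=0}^k\cP_jw^{k-j},\\
\bar X_t&=x+\int_0^tb(\bar P_r)\,dr+\int_0^t\Sigma(\bar P_r)\,dB_r,\\
S_t^{k+1}&=\int_0^tf(\bar X_{\lfloor r\rfloor_k},\bar P_r)\,dr+\frac12\sum_{j=0}^k\big(0,\ \cQ_jw^{k-j}(t)\big),\\
M_t^{k+1}&=\E_t\big[g_k+S_h^{k+1}\big],\qquad g_k=\hat G_{n-1}^{\eta_k}\big(\hat X^{\eta_k}\big).
\end{aligned}
\end{equation}
Scale $j$ is taken from the iterate that is $j$ rounds old. The process $\bar P$ is constant between multiples of $\tau_k$, so the integrals are finite sums.

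In the last line, $\hat X^\eta$ is the estimator of $\bar X_h$ with error $\eta R(x)$ constructed in the proof of Lemma \ref{l:price}. The procedures $\hat X^{\eta_k}$ and $\hat G_{n-1}^{\eta_k}$ use independent private randomness, which we regard as the seed of $g_k$. The construction and the next two lemmas form a single induction on $k$.

\begin{lemma}\label{l:error}
There are constants $C_1\lesssim1$ and $h=(28C_1)^{-2}$, not depending on $n$, $p$ or $\Pi$, such that $\|w^k-w^*\|\le4C_1\eta_kR(x)$ for all $k$ and $x$. Moreover $\|\bar X_h\|_2+\|g_k\|_2\lesssim R(x)$.
\end{lemma}

\begin{lemma}\label{l:price}
There is a constant $p=O(\log a)$, not depending on $n$ or $\Pi$, such that $M_t^k$ and $S_t^k$ have price at most $\Pi\eta_k^{3-p}$ for all $k\ge0$ and $t\in[0,h]$. This remains true if each Hessian is replaced by finite differences of $d+1$ gradients.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
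Given $\delta\in(0,1]$, let $k$ be the least integer with $4C_1\eta_k\le\delta/2$. Then $\eta_k\ge\delta/(16C_1)$. By Lemma \ref{l:error}, $M_0^k-S_0^k$ is within $\delta R(x)/2$ of $P_0^*=G_n(x)$. By Lemma \ref{l:price}, it can be estimated to within $\delta R(x)/2$ in
\[
O\big(\Pi\eta_k^{3-p}\delta^{-3}\big)\le C_*\Pi\delta^{-p}
\]
steps, where $C_*=O((16C_1)^p)$. Hence $G_n$ is $C_*\Pi$-computable, \emph{with the same exponent $p$}.

Since $G_0$ is explicit, $G_n$ is $O(C_*^n)$-computable for every $n$. By Lemma \ref{l:conv}, there is $n=O(h^{-1}\log(a/\epsilon))$ such that $|\nabla\phi_{nh}(x)-T(x)|\le\epsilon R(x)/4$. Let $\hat T(x)$ be the vector component of $\hat G_n^{\epsilon/4}(x)$. Its mean square error is at most $\epsilon^2R(x)^2/4\le\epsilon^2(d+|x|^2)$. The number of steps is
\[
O\big(C_*^n(4/\epsilon)^p\big)\le(2/\epsilon)^{a^c},
\]
because $h^{-1}\lesssim1$ and $\log C_*=O(\log^2a)$. Undoing the rescaling gives the statement.
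\end{proof}

\section{Supplementary Materials}\label{s:supp}

\subsection{Estimates for the flow}

\begin{proof}[Proof of Lemma \ref{l:ito}]
Write $H=\nabla^2\psi$ and $A=H^{-1}$ as functions of $(t,x)$, and let $\mathcal L=\tr(A\nabla^2)-\nabla U(\nabla\psi)\cdot\nabla$. Differentiating \eqref{e:flow} once and twice gives
\begin{align*}
(\mathcal L-\partial_t)\nabla\psi&=-\nabla V,\\
(\mathcal L-\partial_t)H_{kl}&=\tr(A\,\partial_kH\,A\,\partial_lH)+\big(H\nabla^2U(\nabla\psi)H-\nabla^2V\big)_{kl}.
\end{align*}
Since $\nabla^3\psi$ is a symmetric tensor and $\sigma\sigma^\top=A$,
\[
\frac12\sum_i(Z_iAZ_i)_{kl}=\sum_{q,r,s,u}A_{qr}\,\psi_{ksq}\,A_{su}\,\psi_{ulr}=\tr(A\,\partial_kH\,A\,\partial_lH).
\]
It\^o's formula now gives \eqref{e:dY} and \eqref{e:dH}.

We have $-\lin{\nabla U(y),y}\le\sqrt d\,|y|-|y|^2\le d/4$, and likewise for $V$. So
\[
\frac d{dt}\E\lin{X,Y}=2d-\E\lin{\nabla U(Y),Y}-\E\lin{\nabla V(X),X}\le3d .
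\]
Let $y_0=\sup_t|\nabla\psi_t(0)|$. The moment bound follows from $\lin{X,Y}\ge|X|^2/a-y_0|X|$ and $|Y|\le y_0+a|X|$.
\end{proof}

The next two proofs use a \textbf{coupling} of characteristics. Let $\psi,\psi'$ be regular solutions, and mark all quantities belonging to the second with a prime. Drive both characteristics by the same $B$, with
\[
\sigma=H^{-1/2},\qquad \sigma'=H^{-1/2}\Omega^{-1/2},\qquad \Omega=H^{-1/2}H'H^{-1/2}.
\]
Then $\sigma'\sigma'^\top=A'$, and the joint equation has a strong solution for the same reason as \eqref{e:char}. We have
\[
\lin{\sigma-\sigma',\,H\sigma-H'\sigma'}=\tr\big((I-\Omega^{-1/2})(I-\Omega^{1/2})\big)\le0 .
\]
Let $\gamma(t)=\E\lin{X_t-X_t',Y_t-Y_t'}$ and $\Delta(t)=\E|X_t-X_t'|^2+\E|Y_t-Y_t'|^2$. By \eqref{e:char}, \eqref{e:dY} and the strong convexity of $U$ and $V$,
\begin{equation}\label{e:couple}
\frac{d\gamma}{dt}\le-\Delta(t).
\end{equation}

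\begin{proof}[Proof of Lemma \ref{l:third}]
Couple two characteristics of $\phi$ started at $x$ and $x'$. We have $\gamma(0)\le a|x-x'|^2$ and $\gamma(\theta)\ge0$. So $\int_0^\theta\Delta\le a|x-x'|^2$.

Consider
\[
\Psi=\tr(AH')+\tr(A'H)-2d=\tr\big(A(H-H')A'(H-H')\big)\ge a^{-2}|H-H'|^2 .
\]
By \eqref{e:dH} and It\^o's formula,
\begin{equation}\label{e:dA}
dA=-\sum_iAZ_iA\,dB^i+\Big(\frac12\sum_iAZ_iAZ_iA+A\nabla^2V(X)A-\nabla^2U(Y)\Big)dt .
\end{equation}
The terms in the drift of $\tr(AH')$ that contain $Z_i$ or $Z_i'$ are
\begin{multline*}
\frac12\tr(AZ_iAZ_iAH')+\frac12\tr(AZ_i'A'Z_i')-\tr(AZ_iAZ_i')\\
=\frac12\big|(H')^{1/2}AZ_iA^{1/2}-(A')^{1/2}Z_i'A^{1/2}\big|^2\ge0 .
\end{multline*}
The same holds for $\tr(A'H)$.

Write $\mathsf U=\nabla^2U(Y)$ and $\mathsf V=\nabla^2V(X)$. The remaining terms in the drift of $\Psi$ add up to
\begin{multline*}
\lin{\mathsf U,\,(H-H')(A+A')(H-H')}+\lin{\mathsf V,\,(A-A')(H+H')(A-A')}\\
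+\lin{A-A'HA',\ H'(\mathsf U'-\mathsf U)H'-(\mathsf V'-\mathsf V)}.
\end{multline*}
The first term is at least $2|H-H'|^2/a$, and the second is nonnegative. By \eqref{e:assume}, the third has absolute value $\lesssim|H-H'|(|X-X'|+|Y-Y'|)$. By Young's inequality, the drift of $\Psi$ is at least $-C(|X-X'|^2+|Y-Y'|^2)$ for some $C\lesssim1$.

The process $\Psi$ is bounded and continuous. It vanishes at time $\theta$, because $H_\theta=H_\theta'=I$. Localizing and using dominated convergence, we get $\Psi_0\le C\int_0^\theta\Delta\lesssim|x-x'|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:conv}]
Couple the characteristics of $\psi=\phi$ and $\psi'=\phi_\infty+c_\infty t$, both started at $x$. Then $\gamma(0)=0$, so $\gamma\le0$. Since $Y_\theta=X_\theta$, the moment bound of Lemma \ref{l:ito} for $\psi'$ gives
\begin{align*}
-\gamma(\theta)&=-\E|X_\theta-X_\theta'|^2-\E\lin{X_\theta-X_\theta',X_\theta'-Y_\theta'}\\
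&\le\tfrac14\E|X_\theta'-Y_\theta'|^2\lesssim(1+\theta)R(x)^2 .
\end{align*}
By \eqref{e:dY}, for every $t\le\theta$,
\begin{equation}\label{e:Y0}
|\nabla\phi_\theta(x)-T(x)|\le|\E(Y_t-Y_t')|+a\int_0^t\sqrt{\Delta}.
\end{equation}

Suppose $\theta\ge1$. Since $\Delta\ge-2\gamma$, \eqref{e:couple} gives
\[
\int_0^1\Delta\le-\gamma(1)\le-e^{-2(\theta-1)}\gamma(\theta)\lesssim e^{-\theta}R(x)^2 .
\]
Averaging \eqref{e:Y0} over $t\in[0,1]$ proves the claim.

Suppose $\theta<1$. Then $\int_0^\theta\Delta\lesssim R(x)^2$, and \eqref{e:char} gives
\[
|\E(Y_\theta-Y_\theta')|\le a\int_0^\theta\sqrt\Delta+\|X_\theta'-Y_\theta'\|_2\lesssim R(x).
\]
Now use \eqref{e:Y0} with $t=\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:system}]
Let
\[
\zeta_i=\begin{pmatrix}0&Z_i\\-AZ_iA&0\end{pmatrix},\qquad\text{so that}\qquad
-\zeta_i^2J^*=\begin{pmatrix}0&Z_iAZ_i\\AZ_iAZ_iA&0\end{pmatrix}.
\]
Then \eqref{e:dH} and \eqref{e:dA} combine into
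\begin{equation}\label{e:dJ}
dJ^*=\sum_i\zeta_i\,dB^i-\Big(\frac12\sum_i\zeta_i^2J^*+\mathsf C-J^*\mathsf CJ^*\Big)dt .
\end{equation}

For a unit vector $v$, the symmetry of $\nabla^3\phi$ and Lemma \ref{l:third} give
\[
\sum_i|Z_iv|^2=2\,\big|\nabla^3\phi[v]\,\sigma\big|^2\lesssim1 .
\]
So $\sum_iZ_i^2$ has operator norm $\lesssim1$. The same then holds for $\sum_i\zeta_i\zeta_i^\top$ and $\sum_i\zeta_i^\top\ze_i$, and hence for $\sum_i\zeta_i^2$. In particular the drift in \eqref{e:dJ} has operator norm $\lesssim1$.

By \eqref{e:dY} and \eqref{e:dJ}, the process $P^*+S^*$ is a martingale whose matrix component has differential $\sum_i\zeta_i\,dB^i$. Since $P_h^*=G_{n-1}(X_h)$, this proves \eqref{e:system}.

The increments of $N^*$ and $J^*$ over $[s,t]$ differ by a matrix of operator norm $\lesssim t-s$, and $\|J^*\|_\op\le a$. Together with the It\^o isometry, this gives \eqref{e:row}.

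The Lipschitz bound on $G_{n-1}$ follows from Lemma \ref{l:third}. Lemma \ref{l:conv} shows that $\sup_t|\nabla\phi_t(0)|\lesssim\sqrt d$, so the moment bound of Lemma \ref{l:ito} applies to $\phi$. Hence $P^*$ and all the integrands in \eqref{e:system} have $L^2$ norm $\lesssim R(x)$, which gives \eqref{e:size}.
\end{proof}

\subsection{Estimates for the algorithm}

\begin{proof}[Proof of Lemma \ref{l:dyadic}]
The partial sums of $\sum_j\cP_jw^*$ are $P^*_{\lfloor t\rfloor_j}$, which converge to $P^*$. For $j\ge1$ and $t<h$, the process $\cP_jw$ equals $P_u-P_s$ on each interval $[u,u+\tau_j)$, in the notation of \eqref{e:Q}, and is zero elsewhere. This gives \eqref{e:Pbound}. The case $j=0$ is immediate.

By \eqref{e:row}, no truncation is active at $w^*$. Thus
\[
\beta^*_{s,t}=\E_s\int_s^td\lin{N^*},\qquad \beta^*_{s,t}=\beta^*_{s,u}+\E_s\beta^*_{u,t}\quad(s<u<t).
\]
By induction on $j$, we get $\sum_{i\le j}\cQ_iw^*(t)=\sum_{s\le t}\beta^*_{s,s+\tau_j}J_s^*$, where $s$ now ranges over the multiples of $\tau_j$ in $[0,h)$. Removing the conditional expectations changes this sum by at most $2^j$ orthogonal terms of size $O(\tau_j)$. What remains is a Riemann sum for $\int_0^td\lin{N^*}J^*$. It converges because $J^*$ is bounded and continuous and $\lin{N^*}$ has a bounded density.

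It remains to prove \eqref{e:Qbound}. Let $e=\|w-w^*\|$. We mark with a tilde the value of a quantity at $w$ minus its value at $w^*$.

\textbf{Step 1: one interval.} We claim that
\begin{equation}\label{e:beta}
\|\tilde\beta_{s,s+\tau}\|_2\le3\sqrt{\Lambda\tau}\,\|\tilde N_{s+\tau}-\tilde N_s\|_2 .
\end{equation}
Let $D=N^*_{s+\tau}-N^*_s$, $Q=[N_{s+\tau}-N_s]-D$ and $q^2=\E_s|Q|^2$. We have $|Q|\le|\tilde N_{s+\tau}-\tilde N_s|$ and $\|\tilde\beta\|_\op\le2\Lambda\tau$. By \eqref{e:proj}, \eqref{e:cs} and \eqref{e:row},
\[
|\tilde\beta|^2\le\lin{\tilde\beta,\ \E_s(DQ+QD+Q^2)}\le2\sqrt{\Lambda\tau}\,q\,|\tilde\beta|+2\Lambda\tau q^2 .
\]
For the last term we used $\lin{\tilde\beta,Q^2}\le\|\tilde\beta\|_\op|Q|^2$. Solving the quadratic inequality gives $|\tilde\beta|\le3\sqrt{\Lambda\tau}\,q$, which proves \eqref{e:beta}. Since $\|\beta^*_{0,h}\|_\op\le\Lambda h$, the case $j=0$ of \eqref{e:Qbound} follows.

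\textbf{Step 2: the summands.} Let $j\ge1$ and $\tau=\tau_j$. The term with index $s$ in \eqref{e:Q} equals $\mathbf 1_{t\ge u}\,\xi_s-\mathbf 1_{s\le t<u}\,\chi_s$, where
\[
\xi_s=(\beta-\E_s\beta)[J_s]+\beta\,[J_u-J_s],\qquad \chi_s=(\E_s\beta)[J_s].
\]
There are at most $1/\tau$ terms. By \eqref{e:beta} and the definition of the $\cV$ norm,
\begin{equation}\label{e:sums}
\sum_s\|\tilde\beta\|_2^2\lesssim\tau e^2,\qquad \sum_s\|\tilde J_u-\tilde J_s\|_2^2\le e^2 .
\end{equation}
The factors $\beta$ have operator norm at most $\Lambda\tau$, and the other factors have operator norm at most $\Lambda$. So $\|\tilde\xi_s\|_2+\|\tilde\chi_s\|_2\lesssim\|\tilde\beta\|_2+\tau e$, and
\begin{equation}\label{e:l2}
\sum_s\big(\|\tilde\xi_s\|_2^2+\|\tilde\chi_s\|_2^2\big)\lesssim\tau e^2 .
\end{equation}

The first term of $\xi_s$ has conditional mean zero. Therefore
\[
\E_s\tilde\xi_s=\E_s\big(\tilde\beta\,(J^*_u-J^*_s)\big)+\E_s\big(\beta\,([J_u-J_s]-(J^*_u-J^*_s))\big).
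\]
We bound the first term by \eqref{e:cs} and \eqref{e:row}. This gives
\[
\|\E_s\tilde\xi_s\|_2\le\sqrt{\Lambda\tau}\,\|\tilde\beta\|_2+\Lambda\tau\|\tilde J_u-\tilde J_s\|_2 .
\]
By \eqref{e:sums} and Cauchy--Schwarz,
\begin{equation}\label{e:l1}
\sum_s\|\E_s\tilde\xi_s\|_2\lesssim\sqrt\tau\,e .
\end{equation}

\textbf{Step 3: summation.} The process $\cQ_jw-\cQ_jw^*$ equals
\[
\sum_s\mathbf 1_{t\ge u}(\tilde\xi_s-\E_s\tilde\xi_s)+\sum_s\mathbf 1_{t\ge u}\,\E_s\tilde\xi_s-\sum_s\mathbf 1_{s\le t<u}\,\tilde\chi_s .
\]
The first sum has orthogonal terms, so its $\cV$ norm is $\lesssim\sqrt\tau e$ by \eqref{e:l2}. The second is bounded by \eqref{e:l1}. The terms of the third have disjoint supports, and each contributes to at most two increments of a given partition. So its $\cV$ norm is at most $3(\sum_s\|\tilde\chi_s\|_2^2)^{1/2}\lesssim\sqrt\tau e$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:mc}]
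For item 1, estimate $Z_i$ to accuracy $q_i\delta/\lambda$.

For item 2, let $\|Z\|_2\le CR(x)$ with $1\le C\lesssim1$. Let $r$ be the least integer with $2^{-r}\le\delta/2$. Let $\hat Z_l$ estimate $Z$ to accuracy $2^{-l}$, and put $\hat Z_{-1}=0$. A sample of level $l$ is drawn as follows: keep $B$ on $[0,t]$, draw a fresh continuation and a fresh seed, and compute $\hat Z_l-\hat Z_{l-1}$ on this common input. Its $L^2$ norm is at most $3C2^{-l}R(x)$.

Average $n_l=\lceil36C^22^{5(r-l)/2}\rceil$ independent samples of level $l$, and add the averages for $0\le l\le r$. The conditional mean of the result is $\E_t\hat Z_r$, which is within $2^{-r}R(x)$ of $\E_tZ$ in $L^2$. Its expected conditional variance is at most
\[
\sum_l\frac{9C^24^{-l}R(x)^2}{n_l}\le\frac{4^{-r}R(x)^2}4\sum_{i\ge0}2^{-i/2}\le4^{-r}R(x)^2 .
\]
The number of steps is $O(\sum_ln_l\pi8^l)=O(C^2\pi8^r)\lesssim\pi\delta^{-3}$.
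\end{proof}

\begin{proof}[Proof of Lemma \ref{l:error}]
Write $R=R(x)$ and $e_k=\|w^k-w^*\|/R$. For $k\le0$ we have $e_k\lesssim1$. For $k\ge0$, let
\[
E_k=\sum_{j\ge0}2^{-j/2}e_{k-j}.
\]
Since $w^i=0$ for $i\le0$, the sums over $j$ in \eqref{e:iter} can be extended to infinity. Lemma \ref{l:dyadic} then gives
\[
\Big(\int_0^h\|\bar P_t-P_t^*\|_2^2\,dt\Big)^{1/2}+\Big\|\sum_j\cQ_jw^{k-j}-\int_0^\cdot d\lin{N^*}J^*\Big\|_\cV\lesssim\sqrt h\,E_kR .
\]
By the Lipschitz bounds on $b$ and $\Sigma$ and the It\^o isometry,
\[
\sup_t\|\bar X_t-X_t\|_2\lesssim\sqrt h\,E_kR .
\]
By \eqref{e:size}, $\|X_r-X_{\lfloor r\rfloor_k}\|_2\lesssim\eta_kR$. The Lipschitz bound on $f$ therefore gives
\[
\|S^{k+1}-S^*\|_\cV\lesssim(\sqrt h\,E_k+\eta_k)R .
\]

Next, write $\hat X=\hat X^{\eta_k}$ and condition on it. Since $R(\hat X)\le R(X_h)+|\hat X-X_h|$ and $\eta_k\le1$,
\begin{align*}
\|g_k-G_{n-1}(X_h)\|_2&\le\eta_k\|R(\hat X)\|_2+\|G_{n-1}(\hat X)-G_{n-1}(X_h)\|_2\\
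&\lesssim\eta_kR+\|\hat X-X_h\|_2\lesssim(\sqrt h\,E_k+\eta_k)R .
\end{align*}
The process $M^{k+1}-M^*$ is a martingale, so its $\cV$ norm satisfies the same bound.

We conclude that there is a constant $1\le C_1\lesssim1$, valid for all $h\le1$, such that
\[
e_k\le C_1\quad(k\le0),\qquad e_{k+1}\le C_1\sqrt h\,E_k+C_1\eta_k\quad(k\ge0).
\]
Suppose $e_i\le4C_1\eta_i$ for all $i\le k$. Then $E_k\le4C_1\eta_k\sum_j2^{-j/4}\le28C_1\eta_k$. With $h=(28C_1)^{-2}$ we get $\sqrt h\,E_k\le\eta_k$, and so $e_{k+1}\le2C_1\eta_k\le4C_1\eta_{k+1}$. The bounds on $\bar X_h$ and $g_k$ follow from the displays above and \eqref{e:size}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:price}]
Let $\pi_k$ bound the prices of $M_t^k$ and $S_t^k$ for all $t$, with $\pi_0=1$. No implied constant in this proof depends on $p$.

\textbf{Step 1: the path and the integrals.} For each $j\le k$, the first three lines of \eqref{e:iter} use at most $3\cdot2^j$ variables formed from $w^{k-j}$. These are the values of $P$ at the multiples of $\tau_j$ in $[0,h)$, and the matrices $\beta$ and $\E_s\beta$ of scale $j$. The map $Q\mapsto[Q]^2$ is $2\Lambda$-Lipschitz and has values of norm $\lesssim\sqrt d$. By Lemma \ref{l:mc}, each of these variables has price $\lesssim\pi_{k-j}$.

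From them, $\bar X_h$ and $S_t^{k+1}$ are computed in $O(4^k)$ steps. For $S_t^{k+1}$, only variables attached to times at most $t$ are needed. When we substitute estimators, we truncate the estimates of $\beta$ and $\E_s\beta$ at $\Lambda$, which can only reduce their errors. Each variable then enters at most two terms of $\cP_j$ or $\cQ_j$, multiplied only by factors of operator norm $\lesssim1$. The substituted integrands are adapted to $B$ and independent private randomness, so the It\^o isometry applies.

Hence item 1 of Lemma \ref{l:mc} holds with $\lambda\lesssim1$. Give weight $q=4^{-j}/6$ to each variable of scale $j$. We find that $\bar X_h$ and $S_t^{k+1}$ have price at most some $\bar\pi$ with
\[
\bar\pi\lesssim4^k+\sum_{j=0}^k2^{7j}\pi_{k-j}.
\]
This defines the estimators $\hat X^\eta$.

The Hessians of $U$ and $V$ are evaluated only inside $f$. By \eqref{e:assume}, forward differences of the gradient with spacing $\rho$ approximate them within $a\rho\sqrt d$ in Frobenius norm. Taking $\rho=\delta a^{-O(1)}$, we can use these instead at the cost of a constant factor in $\bar\pi$.

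\textbf{Step 2: the terminal value.} For $\eta\in[\eta_k,1]$, the variable $\hat G_{n-1}^\eta(\hat X^\eta)$ is computed in at most
\[
\Pi\eta^{-p}+\bar\pi\eta^{-3}\le(\Pi\eta_k^{3-p}+\bar\pi)\,\eta^{-3}
\]
steps. Since $\|\bar X_h\|_2\lesssim R(x)$ and $G_{n-1}$ is Lipschitz, its $L^2$ distance from $G_{n-1}(\bar X_h)$ is $\lesssim\eta R(x)$. This applies in particular to $g_k$. So $\hat G_{n-1}^\eta(\hat X^\eta)$ is within $C\eta R(x)$ of $g_k$, for some $1\le C\lesssim1$.

To estimate $g_k$ to accuracy $\delta\ge C\eta_k$, use $\eta=\delta/C$. For smaller $\delta$, compute $g_k$ exactly from its seed. In both cases the number of steps is at most $C^3(\Pi\eta_k^{3-p}+\bar\pi)\delta^{-3}$. Thus $g_k$ has price $\lesssim\Pi\eta_k^{3-p}+\bar\pi$.

\textbf{Step 3: the recursion.} By Lemma \ref{l:error}, $\|g_k+S_h^{k+1}\|_2\lesssim R(x)$, so item 2 of Lemma \ref{l:mc} applies to $M_t^{k+1}$. Let $\mu=2^{(p-3)/4}$, so that $\eta_k^{3-p}=\mu^k$. For some $C_2\lesssim1$, we may take
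\[
\pi_{k+1}=C_2\Big(4^k+\sum_{j=0}^k2^{7j}\pi_{k-j}+\Pi\mu^k\Big).
\]
Choose $p$ so that $\mu=\max\{2^8,4C_2\}$. Then $p=O(\log a)$. If $\pi_i\le\Pi\mu^i$ for all $i\le k$, then $\pi_{k+1}\le4C_2\Pi\mu^k\le\Pi\mu^{k+1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
For item 1, let $s\in(0,1/L]$. Since $\E_{\p_0}|x|^2\le3d$, Theorem \ref{t:main} gives $z$ with $\E|z-T(x)|^2\le s^2$ in $(2d/s)^{a^{O(1)}}$ steps. Apply one step of Langevin MCMC:
\[
y=z-s\nabla U(z)+\sqrt{2s}\,\xi,\qquad \xi\sim N(0,I).
\]
For convex, $L$ smooth $U$ and $s\le1/L$, Proposition 2 of \cite{DMM} gives
\[
\mathrm{KL}(\mathrm{law}(y)\,\|\,\p^*)\le\frac{W_2^2(\mathrm{law}(z),\p^*)}{2s}+sLd\lesssim sd .
\]
Also $\E|y-T(x)|^2\lesssim sd$. Take $s=\epsilon a^{-O(1)}/d$.

For item 2, let $x_1,\dots,x_r$ be independent samples from $\p_0$, and let $\bar W^2=r^{-1}\sum_i|T(x_i)-x_i|^2$. Both distributions have fourth moment $O(d^2)$, so
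\[
\E(\bar W-W_2)^2\le\E|\bar W^2-W_2^2|=O(d/\sqrt r).
\]
Langevin MCMC produces, in $a^{O(1)}\mathrm{poly}(d/s)$ steps, a point $x_i'$ that can be coupled with $x_i$ so that $\|x_i'-x_i\|_2\le s$ \cite{CB,DMM}. Define $\hat W$ like $\bar W$, using $x_i'$ and $\hat T(x_i')$, with $\hat T$ computed to accuracy $s/\sqrt d$. Since $T$ is $a$-Lipschitz, the triangle inequality gives $\|\hat W-\bar W\|_2\lesssim s$. Take $s=\sqrt\epsilon\,a^{-O(1)}$ and $r=O(d^2/\epsilon^2)$.
\end{proof}

\subsection{Some regularity results}

We use two standard facts.
\begin{enumerate}
\item[(A)] The value function of a finite horizon stochastic control problem, with linear dynamics and costs of quadratic growth, satisfies the dynamic programming principle. If it is continuous and the Hamiltonian is finite and continuous, it is a viscosity solution of the Bellman equation \cite[Chapters 3 and 4]{Pham}.
\item[(B)] If $\Phi$ is concave and uniformly elliptic and $q$ is locally H\"older continuous, then every continuous viscosity solution of $\partial_t\psi=\Phi(\nabla^2\psi)+q$ is locally of class $C^{1+\alpha/2,\,2+\alpha}$ for some $\alpha>0$ \cite{Wang}.
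\end{enumerate}
The constants in (B) may depend on $d$. We use it only qualitatively.

\begin{proof}[Proof of Lemma \ref{l:exist}]
Let $U^*$ be the convex conjugate of $U$. The Hessians of $V$ and $U^*$ lie between $a^{-1}I$ and $aI$. Define
\[
\phi_t(x)=\inf\E\Big[\int_0^t\big(V(X_s)+U^*(u_s)-2\log\det\sigma_s-d\big)\,ds+\frac12|X_t|^2\Big],
\]
where $X_0=x$ and $dX=-u\,ds+\sqrt2\,\sigma\,dB$. The infimum is over progressively measurable, square integrable controls $(u,\sigma)$, with $\sigma$ symmetric and $a^{-1/2}I\preceq\sigma\preceq a^{1/2}I$.

\textbf{Hessian bounds.} Given a control $(u,\sigma)$ for $x$, use $(u_s\pm e^{-s}v,\sigma_s)$ for $x\pm v$. The resulting paths are $X_s\pm e^{-s}v$. Hence
\[
\phi_t(x+v)+\phi_t(x-v)-2\phi_t(x)\le\Big(\int_0^t2ae^{-2s}ds+e^{-2t}\Big)|v|^2\le a|v|^2 .
\]
Conversely, given controls for $x+v$ and $x-v$, use their average for $x$. Let $z_s$ be the mean of half the difference of the two paths, so that $z_0=v$. By the convexity of $-\log\det$ and Jensen's inequality, the two costs exceed twice the cost of the average by at least
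\[
\frac1a\Big(\int_0^t(|z_s|^2+|\dot z_s|^2)\,ds+|z_t|^2\Big)\ge\frac{|v|^2}a .
\]
So $\phi_t$ is $C^{1,1}$, with $a^{-1}I\preceq\nabla^2\phi_t\preceq aI$. It is convex and locally bounded in $(t,x)$, so $\nabla\phi$ is locally bounded too.

\textbf{Continuity in time.} Apply dynamic programming over a time $s$. The control $u=0$, $\sigma=I$ gives $\phi_{t+s}(x)\le\phi_t(x)+O(s)$, locally uniformly. Convexity of $\phi_t$ and the inequality $U^*(u)-\lin{u,y}\ge-U(y)$ give the matching lower bound. So $\phi$ is locally Lipschitz in $t$. By interpolation with the Hessian bound, $\nabla\phi$ is locally $\frac12$-H\"older in $t$.

\textbf{Smoothness.} By (A), $\phi$ is a viscosity solution of $\partial_t\phi=\Phi(\nabla^2\phi)+q$, where
\[
\Phi(H)=\min_\sigma\big(\tr(\sigma^2H)-2\log\det\sigma-d\big),\qquad q=V-U(\nabla\phi).
\]
The function $\Phi$ is concave and uniformly elliptic, and $q$ is locally H\"older.

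To include the initial time, put $\phi_t=\phi_0+t(V-U)$ and $q=\partial_t\phi-\Phi(\nabla^2\phi)$ for $t<0$. Since $\Phi(I)=0$, the extended $q$ is still locally H\"older. The viscosity inequalities hold at $t=0$ because $\phi$ is a classical solution on $\{t\le0\}$. By (B), $\phi$ is a classical solution and $\nabla^2\phi$ is locally H\"older, including at $t=0$.

If $a^{-1}I\preceq H\preceq aI$, the minimum defining $\Phi$ is attained at $\sigma=H^{-1/2}$, and $\Phi(H)=\log\det H$. So $\phi$ solves \eqref{e:flow}. Since $U$ and $V$ are $C^{2,1}$, two applications of the interior Schauder estimates to difference quotients show that $\nabla\phi$ and $\nabla^2\phi$ are $C^{1,2}$ for $t>0$.

Finally, $\phi_\infty$ is $C^{1,1}$ and satisfies \eqref{e:MA} almost everywhere, with $\Phi$ in place of $\log\det$. Hence it is a viscosity solution, and the same regularity argument applies to $\phi_\infty+c_\infty t$.
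\end{proof}

\end{document}
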